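# SIMEX BANDWIDTH CHOICE IN ERRORS-IN-VARIABLES REGRESSION: the worst-case cost of extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SIMEX bandwidth of Delaigle and Hall (2008) is found by cross-validating at inflated levels of measurement error and extrapolating back. We ask how well the best possible extrapolant performs over a Sobolev ball of order $s$. We assume errors whose characteristic function decays regularly, like $|t|^{-\alpha}$, a smooth design density, curves supported inside the region of interest, a kernel of order $r\ge s$, and a geometric grid of bandwidths.

Every function of a fixed number of SIMEX bandwidths loses, for some curve in the ball, a factor of order $n^\gamma$ against the best bandwidth, where $\gamma>0$ is explicit. Under a nondegeneracy condition, which flat-top kernels do not need, this bound is sharp and is attained by not extrapolating at all. The resulting worst-case rate, $n^{-2s/(2s+4\alpha+1)}$, is the one that would be optimal had the covariate been contaminated twice. For $r=s=2$ and $\alpha\ge1$ we find the exact worst-case rate of the usual log-linear extrapolant, which is slower still. In contrast, cross-validation that ignores the measurement error loses only a constant factor, provided the kernels are flat-top, or $\alpha$ is an integer and the criterion uses a nondegenerate kernel of order $r+\alpha$.

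## 1. METHODOLOGY

**1.1. Model.** We observe $n$ independent copies $(W_i,Y_i)$ of
$$Y=g(X)+V,\qquad W=X+U, \tag{1.1}$$
where $X$, $U$ and $V$ are independent, $E(V)=0$, and $U$ has a known density with characteristic function $\phi$.

SIMEX places (1.1) in a sequence of noisier problems. Put $W^{(0)}=X$ and $W^{(1)}=W$, and for $j\ge1$ obtain $W^{(j+1)}$ by adding an independent, simulated copy of $U$ to $W^{(j)}$. Write $f_j$ for the density of $W^{(j)}$, and put
$$g_j(x)=E(Y\mid W^{(j)}=x),\qquad a_j=g_jf_j,\qquad a=a_0 .$$
With the notation $u^{\rm Ft}(t)=\int e^{itx}u(x)\,dx$, we have $a_j^{\rm Ft}=a^{\rm Ft}\phi^j$. We call $j$ the level.

**1.2. Estimator.** Given a kernel $K$ and a bandwidth $h$, let $K_h(x)=h^{-1}K(x/h)$ and
$$L_h(x)=\frac1{2\pi}\int e^{-itx}\,\frac{K^{\rm Ft}(ht)}{\phi(t)}\,dt,\qquad 
\hat g_j(x)=\frac{\sum_iY_i\,L_h(x-W_i^{(j+1)})}{\sum_iL_h(x-W_i^{(j+1)})}. \tag{1.2}$$
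Then $\hat g=\hat g_0$ is the estimator of Fan and Truong (1993). For a weight function $p$ and a set $\mathcal H$ of candidate bandwidths, define the integrated squared error and the regret by
$$\mathrm{ISE}(h)=\int(\hat g-g)^2f_0\,p,\qquad \mathrm{Reg}(h)=\frac{\mathrm{ISE}(h)}{\min_{h'\in\mathcal H}\mathrm{ISE}(h')}. \tag{1.3}$$

**1.3. Cross-validation criteria.** Let $\mathrm{CV}_j(h)$ be the average, over $B$ independent simulations, of
$$\frac1n\sum_{i=1}^n\{Y_i-\hat g_{j,-i}(W_i^{(j)})\}^2\,p(W_i^{(j)}), \tag{1.4}$$
where the subscript $-i$ means that observation $i$ is left out. Let $\hat h_j$ minimize $\mathrm{CV}_j$ over $\mathcal H$. The bandwidths $\hat h_1,\hat h_2,\ldots$ can be computed from the data, but $\hat h_0$ cannot.

For comparison we use the naive criterion $\mathrm{CV}_{\rm nv}$. This is ordinary leave-one-out cross-validation, with weight $p(W_i)$, for the Nadaraya–Watson regression of $Y$ on $W$ with a kernel $K^{\rm nv}$. Its minimizer over $\mathcal H$ is $\hat h_{\rm nv}$.

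**1.4. Extrapolating the bandwidths.** Delaigle and Hall (2008) recommended $\hat h_1^2/\hat h_2$, and also considered the composite bandwidths $\hat h_1^{c}\hat h_2^{1-c}$. For a fixed, twice differentiable $g$ with nonzero bias constants, they showed that all of these have the optimal order. They justified the choice $c=2$ by letting the error variance tend to zero.

This leaves open which extrapolant is best when the error law is fixed and the curve is unknown. We call
$$\tilde h=\Phi_n(\hat h_1,\ldots,\hat h_k) \tag{1.5}$$
an *extrapolated bandwidth* if $k$ is fixed and $\Phi_n:\mathcal H^k\to\mathcal H$ is any nonrandom map. The map may depend on $n$, the error law, the design density and the smoothness class, but not on $g$. Formulae such as $\hat h_1^2/\hat h_2$ are rounded to the nearest point of $\mathcal H$ on the logarithmic scale. Our question is how small the worst-case regret of (1.5) can be made, and by which $\Phi_n$.

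## 2. OVERVIEW OF THEORETICAL PROPERTIES

The statements in this section hold under the conditions of section 3. In particular, $|\phi(t)|$ decays like $|t|^{-\alpha}$, and $\mathcal H$ is a geometric grid with largest element $n^{-\epsilon}$. We write $\beta=2\alpha+1$ and $\langle t\rangle=\max(1,|t|)$.

**2.1. What cross-validation sees at level $j$.** If $K$ has finite order $r$, put $\omega(u)=\min(1,u)^{2r}$. If $K$ is flat-top, put $r=\infty$ and $\omega=(1-K^{\rm Ft})^2$. Theorem 3.1 shows, without assuming that $g$ is smooth, that $\hat h_j$ minimizes
$$R_j(h)=\int\omega(h\langle t\rangle)\,\langle t\rangle^{-2j\alpha}\,|a^{\rm Ft}(t)|^2\,dt+\frac1{nh^{\beta}} \tag{2.1}$$
up to a constant factor, and that $\mathrm{ISE}\asymp R_0$.

Informally, an oscillation of frequency $T$ and squared amplitude $m$ is worth fitting at level $j$ when $m$ exceeds $T^{2j\alpha+\beta}/n$. At level 1 the real error has damped the signal, and deconvolving the simulated error has amplified the noise. There is therefore a range of amplitudes that matter at level 0 but leave no trace in $\hat h_1,\ldots,\hat h_k$.

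**2.2. The best extrapolant.** Over a Sobolev ball of order $s\le r$, the smallest worst-case regret of an extrapolated bandwidth has exact order $n^\gamma$, where
$$\gamma=\frac{2\alpha}{2s+4\alpha+1}\cdot\frac{2r}{2r+2\alpha+1} \tag{2.2}$$
and the second factor is 1 if $r=\infty$. It is attained by $\tilde h=\hat h_1$.

The table gives exact worst-case orders of ISE for Laplace errors, a normal design, $r=s=2$ and any $\epsilon<1/65$.

| Bandwidth | Worst-case order of ISE |
|---|---|
| best in $\mathcal H$ | $n^{-4/9}$ |
| $\hat h_{\rm nv}$, with a fourth-order $K^{\rm nv}$ | $n^{-4/9}$ |
| $\hat h_1$ | $n^{-4/13}$ |
| $\hat h_1^2/\hat h_2$ | $n^{-23/153-5\epsilon}$ |

The least favorable curves change with $n$, so there is no conflict with the fixed-curve theorem of Delaigle and Hall. The table shows that their conclusion about rates is not uniform over a ball of twice differentiable curves.

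**2.3. Fixed curves.** Polynomial losses also occur at fixed curves that are less smooth. In the setting of the table, let $g$ be the indicator of an interval. Every composite bandwidth then gives an ISE of order $n^{-1/9}$, while the best bandwidth gives $n^{-1/6}$.

With a flat-top kernel, and a curve whose spectrum has a power-law tail, the quantity that is asymptotically linear in $j$ is $1/\log\hat h_j$ rather than $\log \hat h_j$. At each such curve the log-linear rule oversmooths by a power of $n$, whereas the bandwidth $\check h$ defined by
$$\frac1{\log\check h}=\frac2{\log\hat h_1}-\frac1{\log\hat h_2} \tag{2.3}$$
has the optimal order. Section 2.2 shows that this success cannot be uniform.

**2.4. Ignoring the errors.** The naive criterion sees the damped signal, but does not amplify the noise. Its threshold for fitting an oscillation is $mT^{-2\alpha}\asymp T/n$, which is the threshold at level 0. If $K^{\rm nv}$ has order $r+\alpha$ then the two bias terms match as well. Theorem 3.5 shows that $\hat h_{\rm nv}$, used in the deconvolution estimator $\hat g$, has bounded regret without any smoothness assumption on $g$.

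**2.5. Earlier work.** SIMEX is due to Cook and Stefanski (1994). The rule $\hat h_1^2/\hat h_2$ has been adapted to other problems, for example by Zhou and Huang (2016) and Huang and Zhou (2017). We know of no theory for it that goes beyond the fixed-curve and small-error results of Delaigle and Hall (2008).

Dong, Otsu and Taylor (2023) proposed selectors based on a second deconvolution, and found that they outperform SIMEX in simulations. Comte and Taupin (2007) and Chichignoud et al. (2017) obtained adaptive rates for other estimators. None of these papers gives a lower bound for SIMEX. The classical error-free counterpart of Theorem 3.1 is due to Härdle and Marron (1985).

The principle behind Theorem 3.5 is known in Gaussian linear inverse problems. There, tuning by prediction error can be optimal for estimation error, if the method has extra qualification; see Chernousova and Golubev (2014), Blanchard, Hoffmann and Reiß (2018) and Li and Werner (2020). Theorem 3.5 carries this principle over to a ratio estimator with unknown random design. Our balanced bandwidths, and the device of hiding signal at high frequencies, have counterparts in the analysis of early stopping by Blanchard et al. The leave-one-out variance bound in the appendix is a stability argument of the kind used by Devroye and Wagner (1979).

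## 3. MAIN THEOREMS

Of the errors we assume that, for some $\alpha>0$,

> $\phi$ has no real zeros, $|\phi(t)|\sim c\,|t|^{-\alpha}$ as $|t|\to\infty$ for some $c>0$, and $|\phi^{(m)}(t)|\le C_m\langle t\rangle^{-\alpha-m}$ for each $m\ge0$. (3.1)

Laplace and gamma laws, and their convolutions, satisfy (3.1). We also ask that

> $f_0$ is positive and bounded, with bounded derivatives of all orders; $\sigma^2=\operatorname{var}V>0$ and all moments of $V$ are finite; $p$ is bounded and nonnegative, vanishes outside a compact interval $I$, and is positive and infinitely differentiable in the interior of $I$. (3.2)

Fix a compact interval $J$, of positive length, in the interior of $I$. Let $\mathcal G$ be the class of measurable functions $g$ that vanish outside $J$ and satisfy $|g|\le1$. Let $\mathcal G_s$ consist of those $g\in\mathcal G$ for which $\int\langle t\rangle^{2s}|g^{\rm Ft}|^2\le1$. Of the kernel we assume that

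> $K$ is real, $K^{\rm Ft}$ vanishes outside $[-1,1]$, and either (a) for an integer $r\ge1$, $\int(1+|x|^r)|K|<\infty$ and $|1-K^{\rm Ft}(t)|\asymp\min(1,|t|)^r$; or (b) $K^{\rm Ft}$ is even, infinitely differentiable, nonincreasing on $[0,\infty)$ and equal to 1 on $[0,\frac12]$, in which case $r=\infty$. (3.3)

The common choice $K^{\rm Ft}(t)=(1-t^2)_+^3$ has $r=2$. Fix a finite $s$ with $0<s\le r$, and a grid ratio $d>1$. We suppose that

> $\mathcal H$ consists of the numbers $d^{-m}n^{-\epsilon}$, $m=0,1,\ldots$, that are at least $n^{-(1-\epsilon)/\beta}$, where $0<\epsilon<\min(1,2s)/\{\beta(2s+4\alpha+1)\}$; and $1\le B\le n^C$ for some $C$. (3.4)

Finally, we call level $j$ *nondegenerate* if $r=\infty$, or if

> the only infinitely differentiable $g$ that vanishes outside $J$, and satisfies $f_j\,a_j^{(r)}=a_j\,f_j^{(r)}$ on $I$, is $g=0$. (3.5)

For $r=2$, this says that the bias constant $\int(g_j''+2g_j'f_j'/f_j)^2f_j\,p$ of Delaigle and Hall is positive for every such $g\neq0$. Level 0 is always nondegenerate, by uniqueness for linear differential equations. In section A.6 we verify (3.5) for a normal design in two cases: at all levels when $r=2$ and the errors are Laplace or gamma, and at level 1 when $r=4$ and the errors are Laplace.

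**Theorem 3.1.** *Assume (3.1)–(3.4), and that level $j$ is nondegenerate. There is a constant $C$ such that, with probability tending to 1 uniformly in $g\in\mathcal G$,*
$$R_j(\hat h_j)\le C\min_{h\in\mathcal H}R_j(h),\qquad C^{-1}R_0(h)\le\mathrm{ISE}(h)\le C\,R_0(h)\quad\text{for all }h\in\mathcal H .$$

Next we give the main result. We say that $Z_n$ has *worst-case order at least* $e_n$ if $\sup_{g\in\mathcal G_s}P(Z_n>ce_n)\to1$ for some $c>0$. It has *worst-case order* $e_n$ if, in addition, $\sup_{g\in\mathcal G_s}P(Z_n>Ce_n)\to0$ for some $C$.

**Theorem 3.2.** *Assume (3.1)–(3.4), and define $\gamma$ by (2.2).*

*(a) The quantity $\min_{\mathcal H}\mathrm{ISE}$ has worst-case order $n^{-2s/(2s+2\alpha+1)}$.*

*(b) For every extrapolated bandwidth (1.5), $\mathrm{Reg}(\tilde h)$ has worst-case order at least $n^\gamma$. If $\Phi_n(h,\ldots,h)=h$ for all $h$, then $\mathrm{ISE}(\tilde h)$ has worst-case order at least $n^{-2s/(2s+4\alpha+1)}$.*

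*(c) If level 1 is nondegenerate, then $\mathrm{Reg}(\hat h_1)$ has worst-case order $n^\gamma$, and $\mathrm{ISE}(\hat h_1)$ has worst-case order $n^{-2s/(2s+4\alpha+1)}$.*

The recommended extrapolant does not attain the rate in part (c).

**Theorem 3.3.** *Assume (3.1)–(3.4) with $r=s=2$ and $\alpha\ge1$, and that levels 1 and 2 are nondegenerate. Then $\mathrm{ISE}(\hat h_1^2/\hat h_2)$ has worst-case order*
$$e_n=\min\big(n^{-\epsilon},\,n^{-\nu-\beta\epsilon}\big),\qquad\text{where}\quad\nu=\frac4{2\alpha+5}-\frac{2\alpha+1}{6\alpha+5}.$$
*This exceeds $n^{-4/(4\alpha+5)}$ by a positive power of $n$.*

If $\alpha\ge4$ then $\nu<0$. For small $\epsilon$, the worst-case order is then that of the smallest bandwidth in the grid. We turn next to fixed curves.

**Theorem 3.4.** *Assume (3.1)–(3.4), and that levels 1 and 2 are nondegenerate. Let $g\in\mathcal G$ be fixed, with $\int_{|t|\ge T}|a^{\rm Ft}|^2\asymp T^{-2s}$ for $T\ge1$, where $s<r$ and $s+j\alpha\ne r$ for $j=1,2$. Then, with probability tending to 1, $\mathrm{ISE}(h)\asymp h^{2s}+(nh^\beta)^{-1}$ on $\mathcal H$, and for $j=0,1,2$,*
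$$\hat h_j\asymp n^{-\theta_j},\qquad\text{where}\quad 1/\theta_j=2\min(r,s+j\alpha)+\beta .$$
*If $r=\infty$ then, with probability tending to 1, $\mathrm{Reg}(\hat h_1^2/\hat h_2)$ exceeds a positive power of $n$, and $\mathrm{Reg}(\check h)\le C$ for a constant $C$.*

Our last result concerns the naive criterion.

**Theorem 3.5.** *Assume (3.1)–(3.4). If $r=\infty$, take $K^{\rm nv}=K$. If $r<\infty$, assume that $\alpha$ is an integer, that $K^{\rm nv}$ satisfies (3.3)(a) with $r+\alpha$ in place of $r$, and that (3.5) holds for $j=1$ with the same replacement. Then, for some constant $C$,*
$$\sup_{g\in\mathcal G}P\{\mathrm{Reg}(\hat h_{\rm nv})>C\}\to0 .$$

These theorems concern orders of magnitude, not constants or small samples, and they exclude normal errors. The lower bound in Theorem 3.2(b) uses the discreteness of $\mathcal H$. It applies to functions of the minimizers $\hat h_j$, not to methods that use the whole curves $\mathrm{CV}_j$.

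## APPENDIX – DERIVATIONS OF THE RESULTS

Throughout, $n$ is large, and the positive constants $C$ and $c$ do not depend on $n$, $h$ or $g$, except that in section A.4 they may depend on the fixed curve. A quantity is *negligible* if it is $O(n^{-M})$ for every $M$. We write $Z=O_1(x)$ if $E|Z|\le Cx$. The $L^2$ norm is $\|\cdot\|_2$, and the Sobolev norm of order $M$ is $\|\cdot\|_{(M)}$. By (3.2), each $f_j$ is positive and has bounded derivatives of all orders.

### A.1. Proof of Theorem 3.1.

We treat $\mathrm{CV}_j$ and $\mathrm{CV}_{\rm nv}$ together, and write CV for either. Put
$$\xi_i=W_i^{(j)},\qquad\zeta_i=W_i^{(j+l)},\qquad v=(nh^{2l\alpha+1})^{-1},$$
where $l=1$ for $\mathrm{CV}_j$. For $\mathrm{CV}_{\rm nv}$ take $(j,l)=(1,0)$, read $K$ as $K^{\rm nv}$, and read $L_h$ as $K_h$. On $\mathcal H$ we have $h\le n^{-\epsilon}$, $v\le n^{-\epsilon}$, $nh\ge1$ and $n^{-1}\le hv$. Let $(u_1,u_2)_*=\int u_1u_2f_jp$, with norm $\|\cdot\|_*$. Until the end of Step (IV) we consider a single simulation.

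*Step (I): Moment bounds.* Since $L_h^{\rm Ft}(t)=K^{\rm Ft}(ht)\phi(t)^{-l}$, Parseval's identity and (3.1) give
$$\begin{gathered}\sup|L_h^{\rm Ft}|^2\le Cnhv,\qquad\|L_h\|_2^2\asymp nv,\qquad\int x^2L_h^2=o(nv),\\ \|L_h^{(m)}\|_2^2+h\sup|L_h^{(m)}|^2\le Ch^{-2m}nv .\end{gathered}\tag{A.1}$$
For the third bound, note that the derivative of $L_h^{\rm Ft}$ is at most $C(h\langle t\rangle^{l\alpha}+l\langle t\rangle^{\alpha-1})$ in modulus, and vanishes for $|t|>1/h$.

Define $\hat a(x)=n^{-1}\sum_iY_iL_h(x-\zeta_i)$ and $\hat f(x)=n^{-1}\sum_iL_h(x-\zeta_i)$. Their means are $\bar a=K_h*a_j$ and $\bar f=K_h*f_j$, and $\bar f\to f_j$ uniformly. Put $\bar g=\bar a/\bar f$ on $I$.

The density of $\zeta$ is bounded, as are the conditional moments of $Y$. Rosenthal's inequality and (A.1) therefore give, for $q\ge2$, $m\ge0$ and all $x$,
$$E|\hat a^{(m)}(x)-\bar a^{(m)}(x)|^q+E|\hat f^{(m)}(x)-\bar f^{(m)}(x)|^q\le C(h^{-2m}v)^{q/2}.\tag{A.2}$$

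*Step (II): Small denominators.* For $x\in I$, the points $(\bar a(x),\bar f(x))$ lie in a fixed compact subset of the open upper half-plane. Choose $\Psi\in C_c^\infty(\mathbb R^2)$ with $\Psi(y_1,y_2)=y_1/y_2$ on a neighborhood of this set.

The inequality $\sup_I|u|^q\le C\int_I(|u|^q+|u|^{q-1}|u'|)$ and (A.2) show that
$$E\sup_I\big(|\hat a-\bar a|+|\hat f-\bar f|\big)^q\le Ch^{-1}v^{q/2}.$$
Deleting observation $i$, while keeping the divisor $n$, changes $\hat a$ and $\hat f$ by at most $C(1+|Y_i|)v^{1/2}$. Take $q$ large and apply Markov's inequality. Outside an event of negligible probability, the estimator equals $\Psi(\hat a,\hat f)$ on $I$, and the same holds for all its leave-one-out versions, all $h\in\mathcal H$ and all $B$ simulations.

We may therefore define the estimators through $\Psi$ from now on. Put $z=\Psi(\hat a,\hat f)-\bar g$. Write $z_{-i}$ and $z_{-ii'}$ for its versions with one and two observations deleted. All these functions are uniformly bounded on $I$.

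*Step (III): The leave-one-out sum.* Define
$$\begin{gathered}S(u)=n^{-1}\sum_i\{Y_i-u(\xi_i)\}^2p(\xi_i),\qquad Q(u)=\|u\|_*^2+2(\bar g-g_j,u)_*,\\ Q_i(u)=\big[u(\xi_i)^2-2\{Y_i-\bar g(\xi_i)\}u(\xi_i)\big]\,p(\xi_i).\end{gathered}$$
Then $\mathrm{CV}(h)=S(\bar g)+n^{-1}\sum_iQ_i(z_{-i})$, and $EQ_i(u)=Q(u)$ for nonrandom $u$.

Put $\varepsilon_i=(Q_i-Q)(z_{-i})$ and $\varepsilon_{ii'}=(Q_i-Q)(z_{-ii'})$. Both have mean zero given all observations other than the $i$th, and $\varepsilon_{ii'}$ does not involve observation $i'$. Hence
$$E(\varepsilon_1\varepsilon_2)=E\{(\varepsilon_1-\varepsilon_{12})(\varepsilon_2-\varepsilon_{21})\}\le E(\varepsilon_1-\varepsilon_{12})^2 .$$

As $\Psi$ is Lipschitz, deleting observation $i$ changes $z(x)$, or $z_{-i'}(x)$, by at most $C(1+|Y_i|)|L_h(x-\zeta_i)|/n$. This has second moment at most $Cv/n$. Also $Ez(x)^2\le Cv$, by (A.2). It follows that
$$E\varepsilon_1^2\le Cv,\qquad E(\varepsilon_1-\varepsilon_{12})^2\le Cv/n,\qquad E\{Q(z_{-i})-Q(z)\}^2\le Cv/n .$$
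Since $v/n\le hv^2$, we obtain
$$\mathrm{CV}(h)=S(\bar g)+Q(z)+O_1(h^{1/2}v).\tag{A.3}$$

*Step (IV): Expansion of $Q(z)$.* Taylor expansion of $\Psi$ gives $z=z_1+z_2$, where $E\|z_2\|_*^2\le Cv^2$ by (A.2), and $z_1=\sum_i\Delta_i$ with
$$\Delta_i(x)=\{Y_i-\bar g(x)\}\,L_h(x-\zeta_i)\big/\{n\bar f(x)\}.$$
The $\Delta_i$ are independent and centered, and $\|\Delta_i\|_*^2\le C(1+Y_i^2)v/n$.

For nonrandom $u$ we can write $n(u,\Delta_i)_*=Y_iu_1(\zeta_i)-u_2(\zeta_i)$. Here $u_1$ and $u_2$ are the convolutions of $L_h(-\,\cdot)$ with $uf_jp/\bar f$ and $u\bar gf_jp/\bar f$, respectively. The first bound in (A.1) therefore gives
$$E(u,\Delta_i)_*^2\le C\,(hv/n)\,\|u\|_*^2 .$$
In particular,
$$\operatorname{var}\|z_1\|_*^2\le nE\|\Delta_1\|_*^4+2n^2E(\Delta_1,\Delta_2)_*^2\le Chv^2 .$$
With $\mathcal V=E\|z_1\|_*^2$, we conclude that
$$\|z\|_*^2=\mathcal V+O_1(n^{-\epsilon/2}v),\qquad E|(u,z)_*|\le C\{(hv)^{1/2}+v\}\,\|u\|_*.\tag{A.4}$$

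Explicitly,
$$\mathcal V=\frac1n\int E\big([\sigma^2+\{g(X)-\bar g(x)\}^2]\,L_h(x-\zeta)^2\big)\,\frac{f_j(x)p(x)}{\bar f(x)^2}\,dx .$$
By (A.1), $(L_h^2*f_{j+l})/\|L_h\|_2^2\to f_{j+l}$ uniformly. Moreover $|\bar g|\le C\sup|g|$, and if $l=1$ then $\|L_h\|_2^2\sim ch^{-\beta}$ by (3.1). Thus, uniformly on $\mathcal H$,
$$\mathcal V\asymp v;\qquad\mathcal V\sim A_jv\ \text{ if }l=1\text{ and }\sup|g|\to0,\tag{A.5}$$
where $A_j>0$ is a constant. From (A.3) and (A.4),
$$\mathrm{CV}(h)=S(\bar g)+\mathcal V+2(\bar g-g_j,z)_*+O_1(n^{-\epsilon/2}v).\tag{A.6}$$

Put $\mathcal B=\|\bar g-g_j\|_*^2$. The difference $S(\bar g)-S(g_j)$ has mean $\mathcal B$ and variance at most $C\mathcal B/n\le Ch\mathcal Bv$. So (A.4) and (A.6) give
$$\mathrm{CV}(h)=S(g_j)+\mathcal B+\mathcal V+O_1\{n^{-\epsilon/2}(\mathcal B+v)\}.$$
Bounds of type $O_1$ survive averaging over simulations, and $\mathcal H$ has $O(\log n)$ elements. Hence, with probability tending to 1 uniformly in $g$,
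$$|\mathrm{CV}(h)-S-\mathcal B-\mathcal V|\le n^{-\epsilon/4}(\mathcal B+\mathcal V)\quad\text{for all }h\in\mathcal H,\tag{A.7}$$
where $S$ does not depend on $h$. When $j=0$ we have $\mathrm{ISE}=\mathcal B+Q(z)$, so (A.7) also holds with ISE in place of $\mathrm{CV}-S$.

It remains to show that $\mathcal B+v\asymp b_j+v$, where $b_j$ denotes the integral in (2.1).

*Step (V): Localization of the bias.* Write $D_hu=K_h*u-u$. Let $m=r$ if $r<\infty$, and let $m$ be any positive integer otherwise. Then
$$\bar f\,(\bar g-g_j)=D_ha_j-g_j\,D_hf_j,\qquad\sup|D_hf_j|\le Ch^m,$$
and so
$$\mathcal B^{1/2}\le C(\|D_ha_j\|_2+h^m\|a_j\|_2).\tag{A.8}$$

For the converse, choose compact intervals $J\subset I_1\subset I_2\subset I$, each in the interior of the next. Let $\chi$ be a smooth function supported in $I_1$ and equal to 1 near $J$.

By (3.1), all sufficiently high derivatives of $t^q\phi(t)^j$ are integrable, for each $q$. Away from the origin, the density of a sum of $j$ errors is therefore smooth, and all its derivatives decay faster than any power. Since $a$ is supported in $J$, it follows that, for all $q$ and $M$,
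$$\sup_x\,\langle x\rangle^M\big|\{(1-\chi)a_j\}^{(q)}(x)\big|\le C\|a\|_{(-M)}.\tag{A.9}$$
If $M\ge j\alpha$ then the right-hand side is at most $C\|a_j\|_2$. Hence $\|D_h\{(1-\chi)a_j\}\|_2\le Ch^m\|a_j\|_2$.

Outside $I_2$, the function $D_h(\chi a_j)$ involves $K_h(x)$ only for $|x|>c$. That part of $K_h$ has $L^1$ norm at most $Ch^m$. On $I_2$, the weight $p$ is bounded away from zero. Together these facts give
$$\|D_ha_j\|_2\le C(\mathcal B^{1/2}+h^m\|a_j\|_2).\tag{A.10}$$

If $r=\infty$ then $\|D_ha_j\|_2^2\asymp b_j$, and $h^{2m}\le v$ for large $m$. In that case (A.8) and (A.10) complete the proof.

*Step (VI): Kernels of finite order.* Now $b_j\asymp\|D_ha_j\|_2^2+h^{2r}\|a_j\|_2^2$. By (A.8) and (A.10), it suffices to show that $h^r\|a_j\|_2\le C\mathcal B^{1/2}$ for all small $h$ and all $g\in\mathcal G$.

Suppose not. Then there is a sequence of pairs $(h,g)$ with $h\to0$ and $\mathcal B^{1/2}=o(h^r\|a_j\|_2)$. Put $u=a_j/\|a_j\|_2$. By (A.10), the integrals $\int\min(h^{-1},\langle t\rangle)^{2r}|u^{\rm Ft}|^2$ are bounded, so the $L^2$ tails of $u^{\rm Ft}$ are uniformly small. By (A.9), so are those of $u$. The Kolmogorov–Riesz theorem gives a subsequence converging in $L^2$ to some $u_\infty\neq0$. Along it, $a/\|a_j\|_2$ converges in the norm $\|\cdot\|_{(-j\alpha)}$ to a distribution $a_\infty$ supported in $J$, and $u_\infty^{\rm Ft}=a_\infty^{\rm Ft}\phi^j$.

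By assumption, $h^{-r}(D_hu-u\,D_hf_j/f_j)\to0$ in $L^2$ on compact subsets of the interior of $I$. By (3.3), $h^{-r}D_h$ converges to a nonzero multiple of the $r$th derivative. Therefore
$$u_\infty^{(r)}=u_\infty\,f_j^{(r)}/f_j$$
weakly in the interior of $I$, and so $u_\infty$ is smooth there. In view of (A.9), $u_\infty$ is a Schwartz function. Thus $a_\infty^{\rm Ft}$ decays faster than any power, and $a_\infty$ is smooth. The curve $a_\infty/f_0$ contradicts (3.5). ∎

### A.2. Proof of Theorem 3.2.

We work with $T=1/h$, and put $\hat T_j=1/\hat h_j$ and $\tilde T=1/\tilde h$. The grid runs from $T_-=n^\epsilon$ to a value $T_+$. Let $\mu$ be the image of the measure $|a^{\rm Ft}(t)|^2dt$ under $t\mapsto\langle t\rangle$, and define
$$b_j(T)=\int\omega(t/T)\,t^{-2j\alpha}\,d\mu(t),\qquad v(T)=T^\beta/n,\qquad\lambda_j=n^{1/(2s+2j\alpha+\beta)}.$$
Then $R_j=b_j+v$, and $b_j(T)$ is nonincreasing in both $T$ and $j$. Also $v(T_+)\asymp n^{-\epsilon}$ and $v(\lambda_j)=\lambda_j^{-2s-2j\alpha}$. By (3.4), each of $\lambda_2/T_-$, $\lambda_1/T_-^\beta$ and $T_+/\lambda_0$ grows like a positive power of $n$.

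If $g\in\mathcal G_s$ then $\int t^{2s}d\mu\le C$, because multiplication by $f_0$ is bounded on Sobolev spaces. As $\omega(u)\le Cu^{2s}$, and $\omega(u)=1$ for $u\ge1$,
$$\mu[T,\infty)\le b_0(T)\le CT^{-2s}.\tag{A.11}$$

Let $\rho_j=\min_{T\ge T_-}\{b_j(T)+v(T)\}$, and define $\tau_j$ by $v(\tau_j)=\rho_j$. By (A.11), $\rho_j\le Cv(\lambda_0)$, so the minimum is attained below $T_+$. Rounding up to the grid costs only a constant factor. On the event in Theorem 3.1 we thus have $\min_{\mathcal H}\mathrm{ISE}\asymp\rho_0$ and, at nondegenerate levels,
$$b_j(\hat T_j)\le C\rho_j,\qquad\hat T_j\le C\tau_j,\qquad b_j(\tau_j)\le\rho_j,\qquad\tau_{j+1}\le\tau_j.\tag{A.12}$$

*Step (I): Test curves.* Fix a nonzero, smooth function $\psi$ supported in $J$. For $\lambda=\lambda_0$, $\lambda_1$ or $\lambda_2$, put
$$g^{[\lambda]}(x)=\delta\,\lambda^{-s}\,\psi(x)\cos(\lambda x).$$
This curve lies in $\mathcal G_s$ if the constant $\delta$ is small. Since $(\psi f_0)^{\rm Ft}$ is a Schwartz function, $\mu[\lambda/2,2\lambda]\asymp\delta^2\lambda^{-2s}$, and the remaining part of $\mu$ has negligible moments of all orders.

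Take $\lambda=\lambda_0$. Then $b_0(T)\ge c\lambda_0^{-2s}$ for $T\le\lambda_0/2$, and $v(T)\ge c\lambda_0^{-2s}$ otherwise. With the bound $\rho_0\le Cv(\lambda_0)$, this proves (a).

*Step (II): The test curves are not detected.* We claim that if $j_0\in\{1,2\}$, $j\ge j_0$ and $\delta$ is sufficiently small, then
$$P(\hat T_j=T_-)\to1,\quad\text{both for }g=0\text{ and for }g=g^{[\lambda]}\text{ with }\lambda=\lambda_{j_0}.\tag{A.13}$$
The proof does not use (3.5).

If $g=0$ then $\bar g=g_j=0$. Now (A.5) and (A.6) give, uniformly on the grid,
$$\mathrm{CV}_j=S'+A_j\,v(T)\{1+o_p(1)\},\tag{A.14}$$
where $S'$ does not depend on $T$. Successive values of $v(T)$ have ratio $d^\beta>1$, so the minimizer is $T_-$ with probability tending to 1.

Next let $g=g^{[\lambda]}$. Then $\|a_j\|_2^2\le C\delta^2\lambda^{-2s-2j\alpha}\le C\delta^2v(\lambda)$, and (A.8) gives $\mathcal B\le C\delta^2v(\lambda)$ for every $h$. By (A.5) and (A.7), for all $T\ge\lambda/2$ in the grid,
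$$\mathrm{CV}_j(1/T)-\mathrm{CV}_j(1/T_-)\ge\{c-C\delta^2-o(1)\}\,v(\lambda),$$
where $c$ and $C$ do not depend on $\delta$. This is positive for small $\delta$. It therefore suffices to establish (A.14) for $T<\lambda/2$.

In that range $\bar a$, its derivatives, and $\bar g$ are negligible, since $K^{\rm Ft}(ht)=0$ for $|t|>\lambda/2$. So $S(\bar g)$ may be replaced by $S(0)$ in (A.6), and we need only bound $(g_j,z)_*=\int a_jzp$. There are two cases.

If $T^{\beta+1}\ge\lambda^{\beta+1/2}$ then $hv(\lambda)\le\lambda^{-1/2}v(T)$, and (A.4) gives
$$E|(g_j,z)_*|\le C(\lambda^{-1/4}+n^{-\epsilon/2})\,v(T).$$

Otherwise $T/\lambda\le\lambda^{-1/(2\beta+2)}$. The function $\chi p$ is smooth, and the derivatives of $\bar a$ and $\bar f$ are bounded. The chain rule, Hölder's inequality and (A.2) then give $E\|\chi pz\|_{(M)}\le CT^M$ for each integer $M$. Moreover $\|a_j\|_{(-M)}\le C\|a\|_{(-M)}\le C\lambda^{-M}$. Using (A.9) and the boundedness of $z$,
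$$E|(g_j,z)_*|\le C\|a_j\|_{(-M)}\,E\|\chi pz\|_{(M)}+C\|(1-\chi)a_j\|_2\le C(T/\lambda)^M .$$
As $M$ is arbitrary, this is negligible.

In both cases the cross term is $O_1\{n^{-c}v(T)\}$. Markov's inequality over the grid yields (A.14), and hence (A.13).

*Step (III): Proof of (b).* Take $\lambda=\lambda_1$, and $\delta$ so small that (A.13) holds for $j=1,\ldots,k$. Under both $g=0$ and $g=g^{[\lambda]}$, with probability tending to 1, $\tilde T$ equals the same nonrandom value $T^*=1/\Phi_n(n^{-\epsilon},\ldots,n^{-\epsilon})$.

If $T^*\ge\lambda/2$, take $g=0$. Then
$$\mathrm{Reg}(\tilde h)\ge c(\lambda/T_-)^\beta\ge c\lambda^{2\alpha}\ge cn^\gamma .$$

If $T^*<\lambda/2$, take $g=g^{[\lambda]}$. Then $\mathrm{ISE}(\tilde h)\ge c\lambda^{-2s}$. For $r<\infty$, evaluating $b_0+v$ at $T=w\lambda$, with $w=\lambda^{2\alpha/(2r+\beta)}$, gives
$$\rho_0\le C\lambda^{-2s}\big(w^{-2r}+w^\beta\lambda^{-2\alpha}\big)\le C\lambda^{-2s}n^{-\gamma}.$$
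For $r=\infty$ the same final bound follows on taking $T=4\lambda$. Again $\mathrm{Reg}(\tilde h)\ge cn^\gamma$.

If $\Phi_n(h,\ldots,h)=h$ then $T^*=T_-$, so the second case applies and $\mathrm{ISE}(\tilde h)\ge c\lambda_1^{-2s}$. This proves (b).

*Step (IV): A dichotomy.* We show that there is a constant $\eta>0$ such that, under (A.12), for $j=1,2$,
$$\text{either}\quad\hat T_j\ge\eta\tau_j,\qquad\text{or}\quad\mu(\eta\tau_j,\infty)\ge c\,\tau_j^{2j\alpha}\rho_j\ \text{ and }\ \tau_j\le C\lambda_j.\tag{A.15}$$

Let $\eta\le\frac14$, and suppose that $\hat T_j<\eta\tau_j$. Then $\tau_j/2\ge T_-$ and $v(\tau_j/2)\le\rho_j/2$, so $b_j(\tau_j/2)\ge\rho_j/2$. Splitting this integral at $\eta\tau_j$ gives
$$\tfrac12\rho_j\le(2\eta)^{2r}\,b_j(\eta\tau_j)+(\eta\tau_j)^{-2j\alpha}\,\mu(\eta\tau_j,\infty),$$
where the first term is absent if $r=\infty$. Since $b_j(\eta\tau_j)\le b_j(\hat T_j)\le C\rho_j$, that term is at most $\rho_j/4$ for small $\eta$. This gives the lower bound on $\mu$. Combining it with (A.11) gives $\tau_j^{2j\alpha+\beta}/n\le C\tau_j^{-2s}$, that is, $\tau_j\le C\lambda_j$.

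*Step (V): Proof of (c).* The lower bounds follow from (b). For the upper bounds, note first that $v(\hat T_1)\le C\rho_1\le C\rho_0\le C\lambda_1^{-2s}$. So we need only bound $b=b_0(\hat T_1)$, which we may assume to be positive.

Let $C_1$ be the constant in the first inequality of (A.12). For each $\Lambda>0$,
$$b\le C_1\Lambda^{2\alpha}\rho_1+\mu(\Lambda,\infty).$$
Choose $\Lambda_1$ so that $C_1\Lambda_1^{2\alpha}\rho_1=b/2$, and put $\Lambda=\max(\Lambda_1,\eta\tau_1)$. We claim that
$$b\le C\Lambda^{2\alpha}v(\Lambda)\qquad\text{and}\qquad b\le C\,b_0(\Lambda).\tag{A.16}$$

The first inequality holds because $\rho_1=v(\tau_1)\le Cv(\Lambda)$. For the second, if $\Lambda=\Lambda_1$ then $b_0(\Lambda)\ge\mu(\Lambda,\infty)\ge b/2$. If $\Lambda=\eta\tau_1$, apply (A.15). Its first alternative gives $b\le b_0(\Lambda)$, and its second gives $b_0(\Lambda)\ge c\Lambda^{2\alpha}\rho_1\ge cb$.

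From (A.11) and (A.16),
$$b\le C\min\big(\Lambda^{2\alpha+\beta}/n,\ \Lambda^{-2s}\big)\le C\lambda_1^{-2s},\qquad\frac b{v(\Lambda)}\le C\min\big(\Lambda^{2\alpha},\ n\Lambda^{-2s-\beta}\big)\le C\lambda_1^{2\alpha}.$$
The first of these is the required bound on ISE.

For the regret, consider any $T=w\Lambda$. If $w\le1$ then $b_0(T)\ge cb$, by (A.16). If $w>1$ then $v(T)\ge cb\,w^\beta\lambda_1^{-2\alpha}$, and for finite $r$ also $b_0(T)\ge w^{-2r}b_0(\Lambda)\ge cb\,w^{-2r}$. Minimizing over $w$ gives $\rho_0\ge cb\,n^{-\gamma}$. Hence $\mathrm{Reg}(\hat h_1)\le Cn^\gamma$. ∎

### A.3. Proof of Theorem 3.3.

Put $N=2\alpha+5$, so that $\lambda_j=n^{1/(N+2j\alpha)}$. Let $\tilde T$ be the rounded value of $\hat T_1^2/\hat T_2$, and note that
$$e_n=\min\{n^{-\epsilon},\,v(\lambda_0\lambda_2/T_-)\}.$$
By convexity of the exponents, $\lambda_0\lambda_2\ge\lambda_1^2$. Hence $v(\lambda_0\lambda_2/T_-)\ge\lambda_1^{-3}T_-^{-\beta}$. By (3.4), both this and $n^{-\epsilon}$ exceed $\lambda_1^{-4}=n^{-4/(4\alpha+5)}$ by a power of $n$. This proves the last assertion of the theorem.

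*Step (I): Lower bound.* Take $g=g^{[\lambda]}$ with $\lambda=\lambda_2$. By (A.13), $\hat T_2=T_-$ with probability tending to 1. At level 1,
$$b_1(T)\asymp\lambda_2^{-4-2\alpha}\min(1,\lambda_2/T)^4 .$$
This balances $v(T)$ at $T=(\lambda_0\lambda_2)^{1/2}$, which is of larger order than $\lambda_2$. By Theorem 3.1, $\hat T_1\asymp(\lambda_0\lambda_2)^{1/2}$. Therefore $\tilde T\asymp\min(T_+,\lambda_0\lambda_2/T_-)$, and $\mathrm{ISE}(1/\tilde T)\ge c\,v(\tilde T)\ge ce_n$.

*Step (II): Upper bound on the variance.* Put $\tau=\max(\tau_2,\lambda_2)$, and define $\Lambda$ by $\Lambda^{4\alpha}=n/\tau^N$. Then $\Lambda\le\tau$, and by (A.12),
$$\int_{t\le\Lambda}t^{4-4\alpha}\,d\mu\le\tau^4b_2(\tau)\le\tau^4v(\tau)=\tau^N/n .$$
Since $\int t^4d\mu\le C$, it follows that for every $T$,
$$b_1(T)\le T^{-4}\big(\Lambda^{2\alpha}\tau^N/n+C\Lambda^{-2\alpha}\big)\le CT^{-4}(\tau^N/n)^{1/2}.$$
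At $T=(\lambda_0\tau)^{1/2}$ the right-hand side equals $Cv(T)$. Thus $\hat T_1^2\le C\tau_1^2\le C\lambda_0\tau$.

Either alternative in (A.15), with $j=2$, implies that $\tau/\hat T_2\le C\lambda_2/T_-$. So $\tilde T\le C\lambda_0\lambda_2/T_-$. As also $\tilde T\le T_+$, we obtain $v(\tilde T)\le Ce_n$.

*Step (III): Upper bound on the bias.* We show that $b_0(\tilde T)\le C\lambda_1^{-4}$. This bound holds for $b_0(\hat T_1)$, by Step (V) of section A.2. We may therefore assume that $\tilde T<\hat T_1$.

If $\hat T_1\ge\eta\tau_1$ then $\hat T_2\le C\tau_2\le C\hat T_1$. Hence $\tilde T\ge c\hat T_1$, and $b_0(\tilde T)\le Cb_0(\hat T_1)$.

Otherwise $\tau_1\le C\lambda_1$, by (A.15). Then $\hat T_1$ and $\hat T_2$ are at most $C\lambda_1$, and $\hat T_1^2\le C\lambda_1\tilde T$. Frequencies $t>\hat T_1$ contribute at most $b_0(\hat T_1)$ to $b_0(\tilde T)$. For $t\le\hat T_1$, put $t'=\max(t,\tilde T)$. Since $\alpha\ge1$,
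$$\frac{\omega(t/\tilde T)}{\omega(t/\hat T_1)\,t^{-2\alpha}}=t^{2\alpha}\Big(\frac{\hat T_1}{t'}\Big)^4\le C\lambda_1^2\,(t')^{2\alpha-2}\le C\lambda_1^{2\alpha}.$$
These frequencies therefore contribute at most $C\lambda_1^{2\alpha}b_1(\hat T_1)\le C\lambda_1^{2\alpha}v(\lambda_1)=C\lambda_1^{-4}$. ∎

### A.4. Proof of Theorem 3.4.

We have $b_j(T)\asymp T^{-2\min(r,\,s+j\alpha)}$. The upper bound follows by summing over dyadic blocks of frequencies. For the lower bound, note that $\mu[T,DT)\ge cT^{-2s}$ if the constant $D$ is large, and that $b_j(T)\ge cT^{-2r}$ if $r<\infty$.

This expression balances $v(T)$ at $T=n^{\theta_j}$, which lies in $[\lambda_2,\lambda_0]$ and so inside the range of the grid. Theorem 3.1 now gives the orders of ISE and of $\hat h_j$.

If $r=\infty$ then $1/\theta_j$ is linear in $j$. By strict convexity, $2\theta_1-\theta_2<\theta_0$, and so $\mathrm{Reg}(\hat h_1^2/\hat h_2)\asymp n^{2s(\theta_0-2\theta_1+\theta_2)}$. Furthermore,
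$$1/\log\hat h_j=-1/(\theta_j\log n)+O\{(\log n)^{-2}\}.$$
Substituting into (2.3) gives $\log\check h=-\theta_0\log n+O(1)$, so $\check h$ has bounded regret. ∎

### A.5. Proof of Theorem 3.5.

Apply section A.1 with $(j,l)=(1,0)$, and let $\omega_{\rm nv}$ be the version of $\omega$ for $K^{\rm nv}$. With probability tending to 1 uniformly in $g\in\mathcal G$, the value $\hat T=1/\hat h_{\rm nv}$ minimizes over the grid, up to a constant factor,
$$R_{\rm nv}(T)=\int\omega_{\rm nv}(t/T)\,t^{-2\alpha}\,d\mu+\frac Tn\ \asymp\ \int\omega(t/T)\max(t,T)^{-2\alpha}\,d\mu+T^{-2\alpha}v(T).$$
The two sides are equal if $r<\infty$. If $r=\infty$ they are comparable, because $\omega(t/T)=0$ for $t\le T/2$.

Let $\rho$ be the minimum of $b_0+v$ over the grid, and let $\tau$ be the largest grid value with $v(\tau)\le\rho$. Then $b_0(\tau)\le\rho$, and
$$\hat T/n\le R_{\rm nv}(\hat T)\le CR_{\rm nv}(\tau)\le C\tau^{-2\alpha}\rho .$$
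Either $\tau=T_+$, or $\rho<d^\beta v(\tau)$. In both cases $\hat T\le C\tau$, and so $v(\hat T)\le C\rho$. Finally, splitting the integral at $\tau$,
$$b_0(\hat T)\le C\tau^{2\alpha}R_{\rm nv}(\hat T)+\mu(\tau,\infty)\le C\rho .$$
The theorem follows from the bounds on ISE in Theorem 3.1. ∎

### A.6. Verification of (3.5).

Let $X$ be normal, so that each $f_j$ is analytic, and let $U$ be Laplace or gamma. The density of a sum of $j$ errors is then analytic away from the origin, and so $a_j$ is analytic outside $J$.

Suppose that $r=2$ and that the equation in (3.5) holds. The Wronskian $a_j'f_j-a_jf_j'$ is constant on $I$, and hence, by analyticity, on the whole line. It tends to zero at infinity, so it vanishes. Thus $a_j$ is a multiple of $f_j$. As $\phi$ has no zeros, $g$ is constant, and therefore zero.

Next let $r=4$, $j=1$ and $\phi(t)=(1+\kappa^2t^2)^{-1}$. To the right of $J$ we have $a_1(x)=Ae^{-x/\kappa}$ for a constant $A$. If $A\neq0$, the equation in (3.5) forces $f_1^{(4)}=\kappa^{-4}f_1$ on an interval, and hence everywhere. Taking Fourier transforms shows that this is impossible for a density. So $A=0$, and uniqueness for the differential equation gives $a_1=0$ on $I$. Then $a=a_1-\kappa^2a_1''$ vanishes on $I$, and $g=0$. ∎
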